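\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath,amsfonts}

\newcommand{\sxy}[2]{\langle #1,#2 \rangle}
\newcommand{\F}{{\cal F}}
\newcommand{\K}{{\cal K}}
\newcommand{\V}{{\cal V}}
\newcommand{\W}{{\cal W}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\re}{\mathop{\rm Re}}
\newcommand{\spn}{\mathop{\rm span}}
\newtheorem{example}[theorem]{Example}

\title{Sharp Hermitian models and admissible convergence curves for GMRES when the field of values excludes the origin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $A$ be a matrix whose field of values does not contain the origin, and let $\gamma$ be the smaller of the asymptotic convergence factors of the fields of values of $A$ and $A^{-1}$. We prove that, for each initial residual, the GMRES residual vectors of $A$ are exactly the MINRES residual vectors of a Hermitian positive definite matrix with condition number at most $(1+\gamma)^2/(1-\gamma)^2$. This bound is sharp. It yields a necessary and sufficient condition for a convergence curve to be generated by some matrix with a given bound on $\gamma$. For a fixed compact convex inclusion set of the field of values that excludes the origin, we describe the possible convergence curves explicitly up to a factor of two.
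\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{HERMITIAN MODELS AND CONVERGENCE CURVES FOR GMRES}{HERMITIAN MODELS AND CONVERGENCE CURVES FOR GMRES}

\section{Introduction}

Let $A\in\C^{n\times n}$ be nonsingular. When the GMRES method~\cite{SaSc1986} is applied to a system $Ax=b$ with the initial residual $r_0\neq 0$, its residuals are determined by
\begin{equation}\label{eqn:GMRES}
r_k\in r_0+A\K_k,\qquad r_k\perp A\K_k,\qquad
\K_k\equiv\spn\{r_0,Ar_0,\dots,A^{k-1}r_0\}.
\end{equation}
Equivalently, $r_k$ has the smallest Euclidean norm among the vectors $p(A)r_0$ with $p\in\pi_k$, the polynomials of degree at most $k$ with $p(0)=1$. For Hermitian matrices the method is mathematically equivalent to MINRES.

Many convergence results for GMRES use the field of values
$\F(A)\equiv\{\sxy{Av}{v}:\|v\|=1\}$ and its distance $\nu(A)$ from the origin. Following the work of Elman~\cite{El1982}, Starke~\cite{St1997}, and Eiermann and Ernst~\cite{EiEr2001}, Liesen and Tich\'y~\cite{LiTi2012} showed that
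\begin{equation}\label{eqn:Starke}
\frac{\|r_k\|}{\|r_0\|}\leq\min_{p\in\pi_k}\|p(A)\|\leq\left(1-\nu(A)\nu(A^{-1})\right)^{k/2},
\end{equation}
where the middle term is the {\em ideal GMRES approximation}. Their proof reduces $k$ steps to a single step. For a Hermitian positive definite (HPD) matrix the worst single step is determined by the condition number, through the Kantorovich inequality. Liesen and Tich\'y gave a nonnormal example in which the obvious substitute for the condition number, the quotient of the largest and smallest modulus in $\F(A)$, does not work. They asked whether the one-step estimate behind \eqref{eqn:Starke} can be improved.

The right substitute turns out to be a conformal invariant. Let $E\subset\C\setminus\{0\}$ be compact and convex, with more than one point. There is a unique conformal map
\begin{equation}\label{eqn:Psi}
\Psi(w)=\psi_{-1}w+\psi_0+\psi_1w^{-1}+\psi_2w^{-2}+\cdots
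\end{equation}
from $\{|w|>1\}$ onto $\C\setminus E$ whose zero is real and positive. It extends continuously to the unit circle, where its values lie in $E$. We denote the zero by $1/\gamma(E)$, so that $\gamma(E)\in(0,1)$ is the usual {\em asymptotic convergence factor} of $E$. For a single point we put $\gamma(E)=0$. Now define
$$
K(E)\equiv\left(\frac{1+\gamma(E)}{1-\gamma(E)}\right)^2 .
$$
Both quantities increase with the set $E$. An interval $[a,b]$ with $a>0$ has $K([a,b])=b/a$. Hence $K(\F(B))$ equals the condition number $\kappa(B)$ if $B$ is HPD.

Beckermann~\cite{Be2005} proved that the ideal GMRES approximation is at most $(2+\gamma)\gamma^k$ with $\gamma=\gamma(\F(A))$, provided that $0\notin\F(A)$; see also~\cite{BeGoTy2005,Ei1993}. The recent proofs of Crouzeix's conjecture~\cite{Ji2026,LoSc2026} give further bounds of this type, also for nonconvex sets~\cite{CrGr2026}. All these results estimate one residual norm at a time. They do not tell us which {\em sequences} of residual norms can occur.

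For eigenvalues the corresponding question has a famous answer. Greenbaum, Pt\'ak and Strako\v{s}~\cite{GrPtSt1996} showed that they put no restriction on a nonincreasing convergence curve; see~\cite{ArPtSt1998,DuMe2012} for refinements, and~\cite{ChSo2026} for restrictions caused by a tridiagonal Toeplitz structure. This line of research began with the study of matrices that generate the same GMRES residuals by Greenbaum and Strako\v{s}~\cite{GrSt1994}. They proved that there is always a unitary matrix of this kind, which was later used for a posteriori bounds in~\cite{Li2000}, and that there is an HPD one if $0\notin\F(A)$. The existence of an HPD model alone does not limit the speed of convergence, because every strictly decreasing curve has one. What matters is its condition number, for which we know of no sharp bound in the literature.

Our main result is such a bound. If $0\notin\F(A)$, then for every $r_0$ there is an HPD matrix $B$ that generates the same residual vectors as $A$ and satisfies
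\begin{equation}\label{eqn:main}
\kappa(B)\leq\min\left\{K(\F(A)),\,K(\F(A^{-1}))\right\}.
\end{equation}
There is no additional constant, and no dependence on the dimension or the number of steps. Thus, for a given convergence factor of the field of values, nonnormal matrices generate no convergence curves other than those of HPD matrices.

We prove \eqref{eqn:main} in Section~\ref{sec:proof}. In Section~\ref{sec:curves} we derive an exact recursive test for the curves that are possible under a given bound on the convergence factor. We also show that for each set $E$ as above, every curve that decreases by the factor $\gamma(E)$ or faster in each step is generated by a matrix with $\F(A)\subseteq E$, and that every curve generated by such a matrix is within a factor of two of one of these. In Section~\ref{sec:notes} we return to ideal GMRES, to the question of Liesen and Tich\'y, and to the settings of Elman and Starke.

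\section{Proof of the condition number bound}\label{sec:proof}

We use $\sxy{u}{v}=v^Hu$, and we number the entries of vectors and matrices starting from zero. Recall that $0\notin\F(A)$ implies that $A$ is nonsingular and that $0\notin\F(A^{-1})$. We first express \eqref{eqn:GMRES} in terms of the residuals alone. The two relations that we need are familiar from the GCR method~\cite{El1982}:
\begin{align}
\sxy{r_j}{r_k}&=\|r_k\|^2, && 0\leq j<k\leq d,\label{eqn:gram}\\
\sxy{Ar_j}{r_k}&=0, && 0\leq j<k\leq d.\label{eqn:tri}
\end{align}

\begin{lemma}\label{lem:residuals}
Suppose that $0\notin\F(A)$. Let $r_0,\dots,r_{d-1}$ be nonzero vectors with span $\V$, and let $r_d=0$. Then $r_0,\dots,r_d$ are the GMRES residuals for $A$ and $r_0$ if and only if \eqref{eqn:gram} and \eqref{eqn:tri} hold and $A\V\subseteq\V$. In this case the norms $\|r_k\|$ decrease strictly, and for $1\leq k\leq d$,
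\begin{equation}\label{eqn:spaces}
\K_k=\spn\{r_0,\dots,r_{k-1}\},\qquad A\K_k=\V\cap\{r_k,\dots,r_d\}^\perp .
\end{equation}
\end{lemma}

\begin{proof}
Assume \eqref{eqn:gram} and \eqref{eqn:tri}. By \eqref{eqn:gram}, the difference $r_k-r_{k+1}$ is orthogonal to $r_{k+1},\dots,r_d$. It is nonzero, since otherwise $\sxy{Ar_k}{r_k}=\sxy{Ar_k}{r_{k+1}}=0$. Hence the norms decrease strictly, and the $d$ differences form an orthogonal basis of $\V$. The span $\W_k$ of the first $k$ differences equals $\V\cap\{r_k,\dots,r_d\}^\perp$.

Suppose that in addition $A\V\subseteq\V$, and let $\V_k\equiv\spn\{r_0,\dots,r_{k-1}\}$. Then $A\V_k=\W_k$ by \eqref{eqn:tri} and a comparison of dimensions. Since $\V_{k+1}=\spn\{r_0\}+\W_k$, induction gives $\V_k=\K_k$. This proves \eqref{eqn:spaces} and \eqref{eqn:GMRES}.

Conversely, GMRES residuals satisfy \eqref{eqn:gram} and \eqref{eqn:tri}, because $r_j-r_k$ and $Ar_j$ lie in $A\K_k$ for $j<k$. By the first paragraph, the subspace $\V$ of $\K_d$ has dimension $d$, so $\V=\K_d$. Finally, $r_d=0$ gives $r_0\in A\K_d$. Thus $\K_d\subseteq A\K_d$, and these two spaces are equal.
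\end{proof}

\medskip
A {\em curve} of length $d$ is a sequence $f$ of numbers $f_0>f_1>\dots>f_{d-1}>f_d=0$. We say that a matrix {\em generates} $f$ if its GMRES residuals satisfy $\|r_k\|=f_k$, $0\leq k\leq d$, for some $r_0$. With the convention $f_{-1}^{-2}\equiv0$ we put
$$
y_k\equiv\left(f_k^{-2}-f_{k-1}^{-2}\right)^{1/2},\qquad 0\leq k\leq d-1 .
$$
The numbers $1/y_k$ are the corresponding FOM residual norms~\cite{Br1991}. Let $D\equiv{\rm diag}(y_0,\dots,y_{d-1})$, let $N$ be the $d\times d$ matrix with ones on the superdiagonal and zeros elsewhere, and define
$$
\kappa_f\equiv\|\Gamma\|^2,\qquad \Gamma\equiv D(I+N)(I-N)^{-1}D^{-1}.
$$
Applying $\Gamma$ to the vector $D(I-N)a$, and $\Gamma^T$ to the vector $D^{-1}(I-N^T)c$, we obtain
\begin{align}
\kappa_f&=\max_{a\in\R^d\setminus\{0\}}
\frac{\sum_k y_k^2\,(a_k+a_{k+1})^2}{\sum_k y_k^2\,(a_k-a_{k+1})^2}, && a_d\equiv0,\label{eqn:hardy1}\\
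\kappa_f&=\max_{c\in\R^d\setminus\{0\}}
\frac{\sum_k y_k^{-2}(c_k+c_{k-1})^2}{\sum_k y_k^{-2}(c_k-c_{k-1})^2}, && c_{-1}\equiv0.\label{eqn:hardy2}
\end{align}
Here and below, $\sum_k$ runs over $0\leq k\leq d-1$. So $\kappa_f$ is the best constant in two discrete Hardy inequalities that are adjoint to each other. We will bound the first quotient using $\F(A)$, and the second using $\F(A^{-1})$.

Let $r_0,\dots,r_d$ be any vectors that satisfy \eqref{eqn:gram} and $\|r_k\|=f_k$. The vectors $s_k\equiv r_k/f_k^2$, $k<d$, satisfy $\sxy{s_j}{s_k}=f_j^{-2}$ for $j\leq k$. With $s_{-1}\equiv0$, it follows that the vectors $v_k\equiv(s_k-s_{k-1})/y_k$ form an orthonormal basis of $\V$, and that
\begin{equation}\label{eqn:rv}
r_k=f_k^2s_k=f_k^2\,(y_0v_0+\dots+y_kv_k),\qquad 0\leq k\leq d-1.
\end{equation}
Conversely, for any curve and any orthonormal vectors $v_k$, this formula defines vectors with \eqref{eqn:gram} and $\|r_k\|=f_k$. The basis of $\V$ that is dual to $s_0,\dots,s_{d-1}$ is given by
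\begin{equation}\label{eqn:u}
u_k\equiv\frac{v_k}{y_k}-\frac{v_{k+1}}{y_{k+1}}\quad(k\leq d-2),\qquad
u_{d-1}\equiv\frac{v_{d-1}}{y_{d-1}},\qquad \sxy{s_j}{u_k}=\delta_{jk}.
\end{equation}

\begin{lemma}\label{lem:model}
Let $f$ be a curve, let $r_0,\dots,r_d$ satisfy \eqref{eqn:gram} and $\|r_k\|=f_k$, and let $\Pi$ be the orthogonal projector onto $\V$. Then
\begin{equation}\label{eqn:B}
B\equiv\sum_k\frac{u_ku_k^H}{\|u_k\|^2}+(I-\Pi)
\end{equation}
is HPD, its MINRES residuals for $r_0$ are $r_0,\dots,r_d$, and $\kappa(B)=\kappa_f$.
\end{lemma}

\begin{proof}
The matrix $B$ is HPD and maps $\V$ to itself. From $Bs_j=u_j/\|u_j\|^2$ we get $\sxy{Br_j}{r_k}=0$ for $j\neq k$, so Lemma~\ref{lem:residuals} applies to $B$.

Let $U$ have the columns $u_k/\|u_k\|$. By \eqref{eqn:u},
\begin{equation}\label{eqn:J}
U^HU=I-J,
\end{equation}
where $J$ is symmetric and tridiagonal, with zero diagonal and nonnegative entries. The spectrum of $J$ is symmetric about zero, and $\|J\|<1$. The eigenvalues of $B$ on $\V$ are those of $I-J$, and therefore $\kappa(B)=(1+\|J\|)/(1-\|J\|)$. With $x_k=c_k\|u_k\|$, the denominator in \eqref{eqn:hardy2} is $\|\sum_kc_ku_k\|^2=x^T(I-J)x$, and the numerator is $x^T(I+J)x$. Hence also $\kappa_f=(1+\|J\|)/(1-\|J\|)$.
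\end{proof}

\medskip
The normalization in \eqref{eqn:B} is the optimal diagonal scaling of a tridiagonal matrix due to Forsythe and Straus~\cite{FoSt1955}. Our last preparation is a special case of Lindel\"of's principle. For the facts about subharmonic functions used in its proof see~\cite{Ra1995}.

\medskip
\begin{lemma}\label{lem:lindelof}
Let $E\subset\C\setminus\{0\}$ be compact and convex, let $h$ be analytic in a neighborhood of the closed unit disk, and let $m(\zeta)=m_0+m_1\re\zeta$ with real numbers $m_0>|m_1|$. If $h(\zeta)/m(\zeta)\in E$ for all $|\zeta|=1$, then $m(1)/m(-1)$ and $m(-1)/m(1)$ are at most $K(E)$.
\end{lemma}

\begin{proof}
We may assume that $E$ has more than one point, since a point can be approximated by small disks. The case $m_1=0$ is trivial, and after replacing $\zeta$ by $-\zeta$ we may assume that $m_1<0$. On the unit circle we then have $m(\zeta)=C|\zeta-\delta|^2$ for some $C>0$ and $0<\delta<1$. We have to show that $\delta\leq\gamma(E)$. The function
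$$
\phi(\zeta)\equiv\frac{\zeta\,h(\zeta)}{C(\zeta-\delta)(1-\delta\zeta)}
$$
equals $h/m$ on the unit circle. It vanishes at $0$, and it is analytic in the disk except for at most a simple pole at $\delta$. Let $g\equiv\log|\Psi^{-1}|$ outside $E$ and $g\equiv0$ on $E$. This function is continuous and subharmonic in $\C$, and $g(z)=\log|z|+O(1)$ at infinity. Hence
$$
g(\phi(\zeta))+\log\left|\frac{\zeta-\delta}{1-\delta\zeta}\right|
$$
is subharmonic and bounded above in the disk punctured at $\delta$, and it tends to zero at the unit circle. By the maximum principle it is nonpositive. Its value at $\zeta=0$ is $-\log\gamma(E)+\log\delta$.
\end{proof}

\medskip
It remains to find closed paths of vectors whose Rayleigh quotients have the form required in Lemma~\ref{lem:lindelof}. For $A^{-1}$ we can use the phase factors $\zeta^k$ that are standard in the study of weighted shifts. For $A$ they must be replaced by suitable Blaschke products.

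\medskip
\begin{theorem}\label{thm:main}
Let $A\in\C^{n\times n}$ satisfy $0\notin\F(A)$, let $r_0\neq0$, and let $f$ be the curve of the GMRES residual norms for $A$ and $r_0$. Then MINRES applied to the HPD matrix \eqref{eqn:B} and $r_0$ produces the same residual vectors, and
$$
\kappa(B)=\kappa_f\leq\min\left\{K(\F(A)),\,K(\F(A^{-1}))\right\}.
$$
If $A$ and $r_0$ are real, then so is $B$.
\end{theorem}

\begin{proof}
In view of Lemmas~\ref{lem:residuals} and~\ref{lem:model}, only the bounds on $\kappa_f$ need a proof.

We begin with $A^{-1}$. For $c\in\R^d\setminus\{0\}$ and $|\zeta|=1$ let $u(\zeta)\equiv\sum_kc_k\zeta^ku_k\neq0$. By \eqref{eqn:u},
$$
m(\zeta)\equiv\|u(\zeta)\|^2=\sum_ky_k^{-2}\,|c_k\zeta-c_{k-1}|^2 .
$$
This is a positive function of the form $m_0+m_1\re\zeta$, and $m(-1)/m(1)$ is the quotient in \eqref{eqn:hardy2}. Since $u_j$ is orthogonal to $r_{j+1},\dots,r_d$, it follows from \eqref{eqn:spaces} that $A^{-1}u_j\in\spn\{s_0,\dots,s_j\}$. Thus $\sxy{A^{-1}u_j}{u_k}=0$ for $k>j$, and
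$$
\sxy{A^{-1}u(\zeta)}{u(\zeta)}=\sum_{k\leq j}c_jc_k\sxy{A^{-1}u_j}{u_k}\,\zeta^{j-k}
$$
is a polynomial $h(\zeta)$. On the unit circle $h/m$ lies in $\F(A^{-1})$, and Lemma~\ref{lem:lindelof} gives $\kappa_f\leq K(\F(A^{-1}))$.

For $A$ we use \eqref{eqn:hardy1}. Replacing each $a_k$ by $\sum_{j=k}^{d-1}|a_j-a_{j+1}|\geq|a_k|$ does not change the denominator and does not decrease the numerator. By continuity it therefore suffices to bound the quotient for
$$
a_0>a_1>\dots>a_{d-1}>0,\qquad a_d=a_{d+1}\equiv0 .
$$
For such a sequence define
$$
\Theta_0\equiv1,\qquad
\Theta_k(\zeta)\equiv\prod_{j=1}^k\frac{a_{j+1}+a_j\zeta}{a_j+a_{j+1}\zeta},\quad 1\leq k\leq d-1 .
$$
Each factor has modulus one on the unit circle. Because $a_j>a_{j+1}\geq0$, it has no pole in the closed unit disk. For $|\zeta|=1$ let
$$
x(\zeta)\equiv\sum_ky_k\,(a_k+a_{k+1}\zeta)\,\Theta_k(\zeta)\,v_k .
$$
Since the $v_k$ are orthonormal,
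$$
m(\zeta)\equiv\|x(\zeta)\|^2=\sum_ky_k^2\,|a_k+a_{k+1}\zeta|^2 .
$$
Again this is a positive function of the form $m_0+m_1\re\zeta$, and $m(1)/m(-1)$ is the quotient in \eqref{eqn:hardy1}.

Next we expand $x(\zeta)$ in the basis $s_0,\dots,s_{d-1}$. By \eqref{eqn:u}, the coefficient of $s_k$ for $k\leq d-2$ is
\begin{align*}
\sxy{x(\zeta)}{u_k}&=(a_k+a_{k+1}\zeta)\,\Theta_k-(a_{k+1}+a_{k+2}\zeta)\,\Theta_{k+1}\\
&=(a_k+a_{k+1}\zeta)\,\Theta_k-(a_{k+2}+a_{k+1}\zeta)\,\Theta_k
\;=\;\alpha_k\Theta_k ,
\end{align*}
where $\alpha_k\equiv a_k-a_{k+2}$ does not depend on $\zeta$. The coefficient of $s_{d-1}$ is $a_{d-1}\Theta_{d-1}=\alpha_{d-1}\Theta_{d-1}$. Now \eqref{eqn:tri} and $\overline{\Theta_k}=1/\Theta_k$ yield
$$
\sxy{Ax(\zeta)}{x(\zeta)}=\sum_{k\leq j}\alpha_j\alpha_k\sxy{As_j}{s_k}\,
\frac{\Theta_j(\zeta)}{\Theta_k(\zeta)},\qquad|\zeta|=1 .
$$
The right hand side is a rational function $h$ without poles in the closed unit disk, and $h/m$ lies in $\F(A)$ on the unit circle. Lemma~\ref{lem:lindelof} gives $\kappa_f\leq K(\F(A))$.
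\end{proof}

\medskip
Since $K(\F(B))=K(\F(B^{-1}))=\kappa_f$, the theorem solves an extremal problem. Among all matrices with $0\notin\F(A)$ that generate a given curve, the HPD matrix \eqref{eqn:B} minimizes both $\gamma(\F(A))$ and $\gamma(\F(A^{-1}))$. Note that $B$ depends on $r_0$, and that it reproduces the residuals but not the iterates. The bound on $\kappa(B)$ is independent of $r_0$.

The scaled residuals $\|u_k\|s_k$ form the basis dual to the columns of $U$. Their condition number is therefore $\sqrt{\kappa_f}$, and Theorem~\ref{thm:main} bounds it uniformly in the number of steps. The conditioning of the residual basis is known to govern the numerical stability of GCR and related implementations~\cite{JiRoGu2008}.

Theorem~\ref{thm:main} also has a version that applies to some matrices with $0\in\F(A)$. It covers, for example, all matrices for which $A^2$ has a positive definite Hermitian part.

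\medskip
\begin{corollary}
Let $A$ be nonsingular, and let $q$ be a polynomial of degree $\ell$ with $q(0)=0$ and $0\notin\F(q(A))$. Then the GMRES residuals $r_0,r_\ell,r_{2\ell},\dots$ of $A$ are the consecutive MINRES residuals of an HPD matrix $B$ with $\kappa(B)\leq K(\F(q(A)))$.
\end{corollary}

\begin{proof}
The subsequence, up to its first zero vector, satisfies \eqref{eqn:gram}. For $j<k$ the vector $q(A)r_{j\ell}$ lies in $A\K_{k\ell}$, and so it is orthogonal to $r_{k\ell}$. The compression of $q(A)$ to the span of the subsequence has its field of values in $\F(q(A))$. By Lemma~\ref{lem:residuals}, the subsequence consists of the GMRES residuals of this compression. Now use Theorem~\ref{thm:main} and Lemma~\ref{lem:model}.
\end{proof}

\section{Admissible convergence curves}\label{sec:curves}

We first prescribe only a bound on the convergence factor. In this case the possible curves can be described exactly.

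\medskip
\begin{theorem}\label{thm:exact}
Let $f$ be a curve of length $d$, let $\kappa>1$, and let $\chi\equiv(\kappa+1)/(\kappa-1)$. The following statements are equivalent.
\begin{itemize}
\item[{\rm(i)}] $f$ is generated by a matrix $A$ with $0\notin\F(A)$ and $K(\F(A))\leq\kappa$.
\item[{\rm(ii)}] $f$ is generated by a matrix $A$ with $0\notin\F(A)$ and $K(\F(A^{-1}))\leq\kappa$.
\item[{\rm(iii)}] $f$ is generated by a real HPD matrix $B$ of size $d$ with $\kappa(B)\leq\kappa$.
\item[{\rm(iv)}] $\kappa_f\leq\kappa$.
\item[{\rm(v)}] The recurrence
$$
\varepsilon_0=0,\qquad
\varepsilon_{k+1}=\frac{y_k^2}{y_{k+1}^2}\left(\frac{\chi^2}{1-\varepsilon_k}-1\right)
$$
gives $\varepsilon_k<1$ for $k\leq d-2$, and $\varepsilon_{d-1}\leq1$.
\end{itemize}
\end{theorem}

\begin{proof}
Statement (iii) implies (i) and (ii), and each of these implies (iv) by Theorem~\ref{thm:main}. To get (iii) from (iv), take the canonical basis of $\R^d$ for the $v_k$ in \eqref{eqn:rv} and apply Lemma~\ref{lem:model}.

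By \eqref{eqn:hardy1}, statement (iv) means that the quadratic form
$$
\sum_ky_k^2\left(a_k^2+a_{k+1}^2-2\chi\,a_ka_{k+1}\right),\qquad a_d=0,
$$
is positive semidefinite. Its matrix is tridiagonal, with diagonal entries $y_{k-1}^2+y_k^2$ (where $y_{-1}\equiv0$) and nonzero off-diagonal entries $-\chi y_k^2$. By strict interlacing, such a matrix is positive semidefinite if and only if the first $d-1$ pivots of Gaussian elimination are positive and the last one is nonnegative. The pivots satisfy $p_0=y_0^2$ and $p_{k+1}=y_k^2+y_{k+1}^2-\chi^2y_k^4/p_k$, and hence $p_k=y_k^2(1-\varepsilon_k)$.
\end{proof}

\medskip
Condition (v) is a residual bound that takes the history of the iteration into account. Under (i) or (ii), and as long as $f_{k+1}>0$, it says that
\begin{equation}\label{eqn:history}
f_{k+1}^{-2}\geq f_{k-1}^{-2}+\frac{\chi^2}{1-\varepsilon_k}\left(f_k^{-2}-f_{k-1}^{-2}\right),
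\end{equation}
where $\varepsilon_k$ depends only on $\kappa$ and $f_0,\dots,f_k$. By Theorem~\ref{thm:exact}, no better bound on $f_{k+1}$ follows from these data. If equality holds in \eqref{eqn:history}, then GMRES must terminate in the next step. Recursive bounds for flexible GMRES, under different assumptions, are given in~\cite{GuNy2026}.

Next we prescribe an inclusion set for $\F(A)$. The construction in part (a) below generalizes the Hessenberg Toeplitz matrices with symbol $\Psi$, which are classical in the theory of Faber polynomials; cf.~\cite{Ei1993}. We replace the shift by a bidiagonal contraction that is adapted to the curve.

\medskip
\begin{theorem}\label{thm:any}
Let $E\subset\C\setminus\{0\}$ be a compact convex set with more than one point, and let $\gamma=\gamma(E)$.
\begin{itemize}
\item[{\rm(a)}] Every curve $f$ of length $d$ with $f_{k+1}\leq\gamma f_k$ for all $k$ is generated by a matrix $A\in\C^{d\times d}$ with $\F(A)\subseteq E$. This matrix satisfies $\|A-zI\|\leq\max_{\lambda\in E}|\lambda-z|$ for all $z\in\C$, and it is real if $E$ is symmetric about the real axis.
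\item[{\rm(b)}] If $f$ is generated by a matrix with $\F(A)\subseteq E$, then there is a curve $\widehat f$ with $\widehat f_{k+1}\leq\gamma\widehat f_k$ and $\widehat f_k\leq f_k\leq2\widehat f_k$ for all $k$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\eta\equiv\gamma^{-1}-\gamma$, and let $S\in\R^{d\times d}$ be lower bidiagonal with
$$
S_{kk}=\gamma-\frac{\eta f_{k-1}^{-2}}{y_k^2}=\frac{\gamma f_k^{-2}-\gamma^{-1}f_{k-1}^{-2}}{y_k^2},
\qquad
S_{k+1,k}=\frac{\eta f_k^{-2}}{y_ky_{k+1}}>0 .
$$
The assumption on $f$ gives $0\leq S_{kk}\leq\gamma$. For $y\equiv[y_0,\dots,y_{d-1}]^T$ we find
\begin{equation}\label{eqn:Sy}
Sy=\gamma y,\qquad
(S^Ty)_k=\gamma y_k+\eta\,\frac{f_k^{-2}-f_{k-1}^{-2}}{y_k}=\frac{y_k}{\gamma}\quad(k\leq d-2),
\end{equation}
and $(S^Ty)_{d-1}\leq\gamma y_{d-1}\leq y_{d-1}/\gamma$. Thus $S^TSy\leq y$ entrywise. Since $S^TS$ has nonnegative entries and $y$ is positive, this shows that $\|S\|\leq1$.

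The spectral radius of $S$ is less than one. For $|w|=1$ we can therefore form the Poisson kernel
$$
P(w)\equiv I+\sum_{j\geq1}\left(w^{-j}S^j+w^j(S^T)^j\right)
=(I-wS^T)^{-1}(I-S^TS)(I-\overline wS)^{-1}.
$$
It is positive semidefinite, and its mean over the unit circle is $I$. With $\Psi$ from \eqref{eqn:Psi} we define
$$
A\equiv\frac1{2\pi}\int_0^{2\pi}\Psi(e^{it})P(e^{it})\,dt=\psi_{-1}S+\sum_{j\geq0}\psi_j(S^T)^j .
$$
For a unit vector $v$, the number $\sxy{Av}{v}$ is an average of points of $E$. Hence $\F(A)\subseteq E$, and $A$ is nonsingular. The bound on $\|A-zI\|$ follows from the same integral and the Cauchy--Schwarz inequality. If $E$ is symmetric about the real axis, then all $\psi_j$ are real by the uniqueness of $\Psi$.

The matrix $A$ is an unreduced upper Hessenberg matrix. For $r_0=f_0e_0$ we thus have $\K_k=\spn\{e_0,\dots,e_{k-1}\}$. By \eqref{eqn:Sy},
$$
(y^TA)_k=\Big(\psi_{-1}\gamma^{-1}+\sum_{j\geq0}\psi_j\gamma^j\Big)y_k=\Psi(1/\gamma)\,y_k=0,\qquad k\leq d-2 .
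$$
For $k\leq d-1$, the $k$-dimensional space $A\K_k$ is therefore the orthogonal complement of $[y_0,\dots,y_k,0,\dots,0]^T$ in $\K_{k+1}$. The residual $r_k$ is the projection of $r_0$ onto this vector, so that $\|r_k\|=f_0y_0\,(y_0^2+\dots+y_k^2)^{-1/2}=f_k$. Finally, $r_d=0$.

(b) By Theorem~\ref{thm:main}, $f$ is generated by an HPD matrix $B$ with spectrum in an interval of the form $[a,K(E)a]$. The convergence factor of this interval is $\gamma$. If $p\in\pi_k$ is its normalized Chebyshev polynomial, then
\begin{equation}\label{eqn:cheb}
f_{j+k}\leq\|p(B)r_j\|\leq\frac{2\gamma^k}{1+\gamma^{2k}}\,f_j .
\end{equation}
Hence $\widehat f_k\equiv\min_{j\leq k}\gamma^{k-j}f_j$ has the required properties.
\end{proof}

\medskip
If $E=\F(A_0)$ for a given matrix $A_0$, then the direct sum $A\oplus A_0$ generates the curve in (a) and has exactly the field of values of $A_0$.

We now show that neither of the two bounds in Theorem~\ref{thm:main} can be improved for any inclusion set, and we determine when the second one is the only restriction on the curve. Line segments are counted as elliptical disks.

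\medskip
\begin{theorem}\label{thm:sharp}
Let $E$ be as in Theorem~{\rm\ref{thm:any}}.
\begin{itemize}
\item[{\rm(a)}] The supremum of $\kappa_f$ over the curves generated by matrices of any size with $\F(A)\subseteq E$ is $K(E)$. The same is true for the condition $\F(A^{-1})\subseteq E$.
\item[{\rm(b)}] The matrices with $\F(A^{-1})\subseteq E$ generate all curves with $\kappa_f\leq K(E)$ if and only if $E$ is an elliptical disk.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\gamma=\gamma(E)$ and $\tau\equiv2\gamma/(1+\gamma^2)$, so that $K(E)=(1+\tau)/(1-\tau)$. The function
$$
h(\zeta)\equiv\Psi\!\left(\frac{1-\gamma\zeta}{\gamma-\zeta}\right)
\frac{(\zeta-\gamma)(1-\gamma\zeta)}{(1+\gamma^2)\,\zeta}
$$
has removable singularities at $0$ and $\gamma$. It is analytic in the unit disk, continuous in the closed disk, and
\begin{equation}\label{eqn:h}
\frac{h(\zeta)}{1-\tau\re\zeta}\in E,\qquad|\zeta|=1 .
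\end{equation}
For a curve $f$, take the canonical basis of $\R^d$ for the $v_k$, and let $U$ and $J$ be as in \eqref{eqn:J}. Suppose that an upper triangular matrix $T$ satisfies
\begin{equation}\label{eqn:pencil}
\frac{x^HTx}{x^H(I-J)x}\in E\quad\mbox{for all }x\neq0 .
\end{equation}
Then $T$ is nonsingular, and $A\equiv UT^{-1}U^T$ has $\F(A^{-1})\subseteq E$. Since $U^Ts_j$ is a multiple of $e_j$, the matrix $A$ satisfies \eqref{eqn:tri}. By Lemma~\ref{lem:residuals} it generates $f$.

(a) Both suprema are at most $K(E)$ by Theorem~\ref{thm:main}. The curve $f_k=\gamma^k$, $k<d$, is generated by a matrix with $\F(A)\subseteq E$. For its model $B$, inequality \eqref{eqn:cheb} gives $\gamma^{d-1}\leq2\gamma(\F(B))^{d-1}$. Hence $\kappa_f\to K(E)$ as $d\to\infty$.

For the inverse let $J=\frac\tau2(N+N^T)$. We can factor $I-J=U^TU$, where $U$ is lower bidiagonal with positive diagonal and negative subdiagonal. The choice $y_0=1$, $y_{k+1}=y_kU_{kk}/|U_{k+1,k}|$ defines a curve $f$ to which these $U$ and $J$ belong. Let $T=h(N)$. The numerator and denominator in \eqref{eqn:pencil} are the means over the unit circle of $h(\zeta)$ and $1-\tau\re\zeta$, each multiplied by $|\sum_kx_k\zeta^{-k}|^2$. Thus \eqref{eqn:pencil} follows from \eqref{eqn:h} and the convexity of $E$. Since $\|J\|=\tau\cos\frac\pi{d+1}$, again $\kappa_f\to K(E)$.

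(b) If $E$ is an elliptical disk, then $\Psi(w)=\psi_{-1}w+\psi_0+\psi_1w^{-1}$, and therefore $h(\zeta)=h_0+h_1\zeta$. Let $f$ be a curve with $\kappa_f\leq K(E)$, which means that $\|J\|\leq\tau$. Write $J=L+L^T$ with $L$ strictly upper triangular, and put $T=h_0I+(2h_1/\tau)L$. For a unit vector $x$, the number $z\equiv2x^HLx/\tau$ satisfies $|z|\leq|x|^TJ|x|/\tau\leq1$, and the quotient in \eqref{eqn:pencil} is $h(z)/(1-\tau\re z)$. Its numerator and denominator are affine in $z$, and $z$ is a convex combination of points on the unit circle. Hence \eqref{eqn:pencil} follows from \eqref{eqn:h}.

Conversely, the curve $(1,\tau,0)$ has $\kappa_f=K(E)$ by Theorem~\ref{thm:exact}. Suppose that it is generated by a matrix with $\F(A^{-1})\subseteq E$. The restriction of $A^{-1}$ to the two-dimensional invariant subspace $\K_2$ has an elliptical disk $E'\subseteq E$ as its field of values, and $\gamma(E')\geq\gamma(E)$ by Theorem~\ref{thm:main}. Let $g_{E'}$ and $g_E$ be the functions $g$ from the proof of Lemma~\ref{lem:lindelof}. Their difference is nonnegative and harmonic outside $E$, and it vanishes at the origin. So it vanishes identically there. This gives $\partial E\subseteq E'$, and hence $E=E'$.
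\end{proof}

\medskip
For the condition $\F(A)\subseteq E$ with a general set $E$ we do not have an explicit description of the curves that is free of the factor two in Theorem~\ref{thm:any}. There is, however, an implicit one. Let $G$ be the matrix with the entries $f_{\max\{j,k\}}^2$, $0\leq j,k<d$. Then $f$ is generated by a matrix with $\F(A)\subseteq E$ if and only if some upper triangular $T$ satisfies $x^HTx\in(x^HGx)E$ for all $x$. This is Lemma~\ref{lem:residuals} with $R=[r_0,\dots,r_{d-1}]$, $G=R^HR$ and $T=R^HAR$; for the sufficiency one takes a square factor $R$ of $G$. Since the condition is convex in $(T,G)$, the vectors $(f_0^2,\dots,f_{d-1}^2)$ of the admissible curves of length $d$ form a convex cone.

\section{Notes about ideal GMRES and the bounds of Elman and Starke}\label{sec:notes}

As in \eqref{eqn:Starke}, the resulting worst-case bound carries over to ideal GMRES. Its first step concerns the first total antieigenvalue~\cite{GuRa1997},
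$$
\mu(A)\equiv\min_{\|v\|=1}\frac{|\sxy{Av}{v}|}{\|Av\|},
$$
for which Liesen and Tich\'y~\cite[Section~3]{LiTi2012} sought a tight lower bound.

\medskip
\begin{corollary}
Suppose that $0\notin\F(A)$. Let $\gamma$ be the smaller of $\gamma(\F(A))$ and $\gamma(\F(A^{-1}))$, and let $K\equiv(1+\gamma)^2/(1-\gamma)^2$. Then for all $k\geq1$,
\begin{equation}\label{eqn:ideal}
\min_{p\in\pi_k}\|p(A)\|\leq\frac{2\gamma^k}{1+\gamma^{2k}},
\qquad\mbox{and}\qquad
\mu(A)\geq\frac{2\sqrt K}{1+K}.
\end{equation}
The bound on $\mu(A)$ is an equality if $A$ is HPD or if $n=2$.
\end{corollary}

\begin{proof}
The number $\|p(A)\|^2$ is the maximum of ${\rm trace}(p(A)Zp(A)^H)$ over the positive semidefinite matrices $Z$ of trace one. This trace is convex in $p$ and linear in $Z$, so the minimum over $p$ and the maximum over $Z$ can be interchanged~\cite{Si1958}. For $Z=XX^H$ the trace equals $\|p(I\otimes A)\,{\rm vec}X\|^2$. Hence ideal GMRES for $A$ is worst-case GMRES for $I\otimes A$; cf.~\cite{FaLiTi2025}. The matrix $I\otimes A$ and its inverse have the same fields of values as $A$ and $A^{-1}$. The first inequality now follows from Theorem~\ref{thm:main}, as in \eqref{eqn:cheb}. The second is its case $k=1$, because $1-\mu(A)^2$ is the largest possible value of $\|r_1\|^2/\|r_0\|^2$.

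For HPD matrices, equality is the sharpness of the Kantorovich inequality. If $n=2$ and $A$ is not a multiple of $I$, let $E=\F(A^{-1})$. The proof of Theorem~\ref{thm:sharp}(b) gives a $2\times2$ matrix that generates the curve $(1,\tau,0)$ and whose inverse has the field of values $E$. It is unitarily similar to $A$, since a $2\times2$ matrix is determined up to unitary similarity by its field of values. Thus $\mu(A)\leq(1-\tau^2)^{1/2}\leq2\sqrt K/(1+K)$.
\end{proof}

\medskip
\begin{example}
The nonnormal example in~{\rm\cite{LiTi2012}} is the $2\times2$ Jordan block with eigenvalue $\frac34$. Its field of values is the disk with center $\frac34$ and radius $\frac12$, and $\mu(A)=\frac5{13}$. The quotient of the extreme moduli in this disk is $5$. Using it as a condition number in the Kantorovich formula gives $\sqrt5/3$, which is too large. In contrast, $\gamma=\frac23$ and $K=25$, and \eqref{eqn:ideal} gives the exact value $\frac5{13}$.
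\end{example}

\medskip
Finally, we describe what can happen when only the numbers in the classical bounds are known.

\medskip
\begin{corollary}
Let $0<\beta<\frac\pi2$. Consider the real matrices with positive definite symmetric part that satisfy one of the following two conditions, together with the associated number $\gamma$:
\begin{align*}
&\mbox{\rm(Elman)} & \nu(A)&\geq\|A\|\cos\beta, & \gamma&\equiv2\sin\frac{\pi\beta}{4\pi-2\beta},\\
&\mbox{\rm(Starke)} & \nu(A)\nu(A^{-1})&\geq\cos^2\beta, & \gamma&\equiv\sin\frac{\pi\beta}{2\pi-2\beta}.
\end{align*}
In each of the two classes the supremum of $\kappa_f$ is $(1+\gamma)^2/(1-\gamma)^2$. Every curve with $f_{k+1}\leq\gamma f_k$ for all $k$ is generated by a matrix of the class, and every curve generated in the class is within a factor of two of such a curve.
\end{corollary}

\begin{proof}
For the matrices considered, $\nu(A)$ and $\nu(A^{-1})$ are the smallest eigenvalues of the symmetric parts of $A$ and $A^{-1}$. Moreover, $A^{-1}+A^{-T}-2I$ is positive semidefinite if and only if $\|A-\frac12I\|\leq\frac12$. Up to a positive scaling, the two classes are therefore given by
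$$
\nu(A)\geq\cos\beta,\ \ \|A\|\leq1,\qquad\mbox{and}\qquad
\nu(A)\geq\cos^2\beta,\ \ \|A-\tfrac12I\|\leq\tfrac12 .
$$
Let $E$ be the circular segment $\{\re z\geq\cos\beta,\ |z|\leq1\}$ or $\{\re z\geq\cos^2\beta,\ |z-\frac12|\leq\frac12\}$, respectively. Each scaled matrix of the class has $\F(A)\subseteq E$, and the matrices from Theorem~\ref{thm:any}(a) belong to the class. All assertions follow from Theorem~\ref{thm:any} and the proof of Theorem~\ref{thm:sharp}(a), once we know that $\gamma(E)=\gamma$.

For the first segment this is the factor computed in~\cite{BeGoTy2005}. The second has the vertices $z_\pm=e^{\pm i\beta}\cos\beta$ and interior angles $2\beta$. The function $(z-z_+)/(z-z_-)$ maps its exterior onto a sector of opening $2\pi-2\beta$. The points $0$ and $\infty$ are mapped to points of modulus one on the prolongations of the two boundary rays, that is, at the angles $\pm\beta$ from the bisector. A rotation and a power map the sector onto the right half plane and these points to $e^{\pm i\vartheta}$, where $\vartheta=\pi\beta/(2\pi-2\beta)$. Their pseudohyperbolic distance is $\gamma(E)=\sin\vartheta$.
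\end{proof}

\medskip
Theorem~\ref{thm:main} uses $\F(A)$ and $\F(A^{-1})$ one at a time. Which curves are possible when arbitrary inclusion sets are prescribed for both of them remains an open question.

\begin{thebibliography}{99}

\bibitem{ArPtSt1998}
{\sc M.~Arioli, V.~Pt\'ak, and Z.~Strako\v{s}}, {\em Krylov sequences of maximal length and convergence of GMRES}, BIT, 38 (1998), pp.~636--643.

\bibitem{Be2005}
{\sc B.~Beckermann}, {\em Image num\'erique, GMRES et polyn\^omes de Faber}, C. R. Math. Acad. Sci. Paris, 340 (2005), pp.~855--860.

\bibitem{BeGoTy2005}
{\sc B.~Beckermann, S.~A. Goreinov, and E.~E. Tyrtyshnikov}, {\em Some remarks on the Elman estimate for GMRES}, SIAM J. Matrix Anal. Appl., 27 (2005), pp.~772--778.

\bibitem{Br1991}
{\sc P.~N. Brown}, {\em A theoretical comparison of the Arnoldi and GMRES algorithms}, SIAM J. Sci. Statist. Comput., 12 (1991), pp.~58--78.

\bibitem{ChSo2026}
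{\sc F.~Chen and K.~M. Soodhalter}, {\em Constraints on admissible behavior of GMRES applied to tridiagonal Toeplitz systems}, arXiv:2609.24751, 2026.

\bibitem{CrGr2026}
{\sc M.~Crouzeix and A.~Greenbaum}, {\em Update to: Spectral sets: Numerical range and beyond}, arXiv:2609.22460, 2026.

\bibitem{DuMe2012}
{\sc J.~Duintjer Tebbens and G.~Meurant}, {\em Any Ritz value behavior is possible for Arnoldi and for GMRES}, SIAM J. Matrix Anal. Appl., 33 (2012), pp.~958--978.

\bibitem{Ei1993}
{\sc M.~Eiermann}, {\em Fields of values and iterative methods}, Linear Algebra Appl., 180 (1993), pp.~167--197.

\bibitem{EiEr2001}
{\sc M.~Eiermann and O.~G. Ernst}, {\em Geometric aspects of the theory of Krylov subspace methods}, Acta Numer., 10 (2001), pp.~251--312.

\bibitem{El1982}
{\sc H.~C. Elman}, {\em Iterative Methods for Large, Sparse, Nonsymmetric Systems of Linear Equations}, PhD thesis, Yale University, 1982.

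\bibitem{FaLiTi2025}
{\sc V.~Faber, J.~Liesen, and P.~Tich\'y}, {\em Matrix best approximation in the spectral norm}, arXiv:2506.09687, 2025.

\bibitem{FoSt1955}
{\sc G.~E. Forsythe and E.~G. Straus}, {\em On best conditioned matrices}, Proc. Amer. Math. Soc., 6 (1955), pp.~340--345.

\bibitem{GrPtSt1996}
{\sc A.~Greenbaum, V.~Pt\'ak, and Z.~Strako\v{s}}, {\em Any nonincreasing convergence curve is possible for GMRES}, SIAM J. Matrix Anal. Appl., 17 (1996), pp.~465--469.

\bibitem{GrSt1994}
{\sc A.~Greenbaum and Z.~Strako\v{s}}, {\em Matrices that generate the same Krylov residual spaces}, in Recent Advances in Iterative Methods, IMA Vol. Math. Appl. 60, Springer, New York, 1994, pp.~95--118.

\bibitem{GuRa1997}
{\sc K.~E. Gustafson and D.~K.~M. Rao}, {\em Numerical Range}, Springer, New York, 1997.

\bibitem{GuNy2026}
{\sc S.~G\"uttel and L.~Nyman}, {\em An Elman-type bound for flexible GMRES}, arXiv:2612.06045, 2026.

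\bibitem{Ji2026}
{\sc S.~Jin}, {\em The numerical range is a $2$-spectral set}, Preprints.org, manuscript 202607.1919, 2026.

\bibitem{JiRoGu2008}
{\sc P.~Jir\'anek, M.~Rozlo\v{z}n\'{\i}k, and M.~H. Gutknecht}, {\em How to make Simpler GMRES and GCR more stable}, SIAM J. Matrix Anal. Appl., 30 (2008), pp.~1483--1499.

\bibitem{Li2000}
{\sc J.~Liesen}, {\em Computable convergence bounds for GMRES}, SIAM J. Matrix Anal. Appl., 21 (2000), pp.~882--903.

\bibitem{LiTi2012}
{\sc J.~Liesen and P.~Tich\'y}, {\em The field of values bounds on ideal GMRES}, arXiv:1211.5969.

\bibitem{LoSc2026}
{\sc E.~Lorist and F.~Schwenninger}, {\em A solution to Crouzeix's conjecture}, arXiv:2608.03841, 2026.

\bibitem{Ra1995}
{\sc T.~Ransford}, {\em Potential Theory in the Complex Plane}, Cambridge University Press, Cambridge, 1995.

\bibitem{SaSc1986}
{\sc Y.~Saad and M.~H. Schultz}, {\em GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems}, SIAM J. Sci. Statist. Comput., 7 (1986), pp.~856--869.

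\bibitem{Si1958}
{\sc M.~Sion}, {\em On general minimax theorems}, Pacific J. Math., 8 (1958), pp.~171--176.

\bibitem{St1997}
{\sc G.~Starke}, {\em Field-of-values analysis of preconditioned iterative methods for nonsymmetric elliptic problems}, Numer. Math., 78 (1997), pp.~103--117.

\end{thebibliography}

\end{document}
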